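# Ghost Opponents: The Round Complexity of Games with Intermittent Strategy Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many communication rounds are needed to solve a strongly monotone game in which each player can evaluate only its own partial gradient. Existing theory ties this number to the coupling degree $\kappa_c$, and linear dependence on the coupling is optimal for gradient-span methods. We show that two players can do arbitrarily better. If their own condition numbers are $\kappa_u$ and $\kappa_v$, zero-sum games take $\Theta(\min\{\kappa_c,\sqrt{\kappa_u},\sqrt{\kappa_v}\}\log\frac1\epsilon)$ rounds. General-sum games take $\Theta(\min\{\kappa_c,\kappa_u,\kappa_v\}\log\frac1\epsilon)$ rounds, up to an additive doubly logarithmic term. Every smooth convex-concave game can also be solved at rate $O(1/R^2)$ in the number of rounds $R$. The speed-up disappears with three players, who need $\Theta(\kappa_c\log\frac1\epsilon)$ rounds even when all are perfectly conditioned. Our methods exchange single vectors and use polynomial local work. Our lower bounds hold, in high dimension, for all randomized protocols with messages of almost linear size.

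## 1 Introduction

Many problems in learning, economics and control are differentiable games whose players sit on different machines. A player can cheaply evaluate the gradient of its own cost, but exchanging strategies is expensive. Zindari et al. (2025) call these *games with intermittent strategy communication*. They introduced the coupling degree $\kappa_c$ and showed that, for $\kappa_c<1/4$, the number of rounds does not depend on the players' condition numbers. Luo et al. (2026) removed the weak-coupling restriction. Their round count is linear in the coupling, and they proved this optimal among gradient-span methods.

Coupling thus appears to be the unavoidable cost of distributing a game. However, Zindari et al. also proposed a heuristic, Ghost-SGDA, in which a player responds to a predicted opponent. In their experiments it helps even under strong coupling. This suggests two questions.

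- *Can a player simulate its opponent so well that strong coupling no longer costs communication?*
- *What is the smallest number of rounds over all protocols?*

The answers depend on the number of players. In a two-player monotone game, one player's gradient reveals how the other reacts, up to an error that does not grow with the coupling. With three players, each player misses the interaction between the other two.

**Contributions.**

- **Zero-sum games.** We solve strongly-convex-strongly-concave (SCSC) games in $O(\sqrt{\min\{\kappa_u,\kappa_v\}}\log\frac1\epsilon)$ rounds, for arbitrary nonlinear coupling. For convex-concave games we improve the rate from $1/R$ to $1/R^2$.
- **General-sum games.** We solve two-player strongly monotone games in $O(\min\{\kappa_u,\kappa_v\}\log\frac1\epsilon+\log\log\kappa_c)$ rounds.
- **Matching lower bounds.** These make no span assumption and allow unlimited local computation. They also show that no such speed-up exists for three or more players.
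- **Necessity of local work.** Any protocol that beats the coupling bound must make a number of local oracle calls at least linear in the dimension.

### 1.1 Related Works

**Distributed games.** The closest works are Zindari et al. (2025) and Luo et al. (2026); see also Yoon et al. (2025). We use the same partial-gradient oracles as Luo et al. Their lower bound does not apply to our methods, which leave the gradient span.

**Gradient sliding.** For $f=g(u)+r(u,v)-h(v)$ with a separate oracle for the full gradient of $r$, the number of calls to $\nabla h$ can be made independent of $r$ (Alkousa et al., 2020; Podlipnova et al., 2026). Our zero-sum method rests on the observation that one player's partial gradient already supplies such an oracle. Its outer loop is the accelerated extragradient scheme of Monteiro and Svaiter (2013) and Kovalev et al. (2022). General-sum games have no such decomposition. There we combine a new local step with the hybrid proximal method of Solodov and Svaiter (1999). Anticipating an opponent through mixed second derivatives also underlies competitive gradient descent (Schäfer and Anandkumar, 2019).

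**Lower bounds.** Quadratic chains give lower bounds for span methods in distributed minimization (Arjevani and Shamir, 2015) and in games (Ibrahim et al., 2020; Zhang et al., 2022). To handle arbitrary messages, we place a random rotation on every link of such a chain. We then adapt the round elimination of Viola and Wigderson (2009) for number-on-the-forehead pointer jumping.

## 2 Setting and preliminaries

Player $i\in\{1,\dots,N\}$ chooses $x^i\in\mathbb R^{d_i}$ and has cost $f_i(x)$. Let $d=\sum_i d_i$, $F_i=\nabla_if_i$ and $F=(F_1,\dots,F_N)$. The operator with outdated opponents is $F_{\bar x}(x)=(F_i(x^i,\bar x^{-i}))_i$. For two players we write $x=(u,v)$. The game is *zero-sum* if $F=(\nabla_uf,-\nabla_vf)$ for some $f$. Vector norms are Euclidean.

**Assumption 2.1** (Strong monotonicity). $\langle F(x)-F(x'),x-x'\rangle\ge\mu\|x-x'\|^2$ for all $x,x'$, and the zero $x^\star$ of $F$ satisfies $\|x^\star\|\le D$.

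**Assumption 2.2** (Smoothness and coupling). Each $F_i$ is $L_i$-Lipschitz in $x^i$, and $\|F_{\bar x}(x)-F(x)\|\le L_c\|x-\bar x\|$ for all $x,\bar x$.

**Assumption 2.3** (Oracles). Player $i$ knows the constants. At any point $x$, it can sample an unbiased estimate of $F_i(x)$ with variance at most $\sigma^2$.

**Notation.** Put $\kappa_i=L_i/\mu$, $\kappa_c=L_c/\mu$ and $\kappa=\kappa_c+\max_i\kappa_i$. Then $F$ is $\mu\kappa$-Lipschitz. For an SCSC game with moduli $\mu_u,\mu_v$ and cross-smoothness $L_{uv}$, rescaling $u$ and $v$ gives $\kappa_u=L_u/\mu_u$, $\kappa_v=L_v/\mu_v$ and $\kappa_c=L_{uv}/\sqrt{\mu_u\mu_v}$.

**Protocols.** In each of $R$ rounds, every player computes locally and then broadcasts $B$ bits. After a final local computation, every player outputs its own strategy. Shared randomness is allowed. We write $K$ for the maximum number of oracle calls in one local computation.

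A protocol is *$\epsilon$-accurate* if its output satisfies $\mathbb E\|\hat x-x^\star\|^2\le\epsilon^2D^2$ on every game in the class. It is *efficient* if $B=O(d\log M)$ and its local work, including $K$, is polynomial in
$$M=d+\kappa+1/\epsilon+\sigma/(\mu D).$$

## 3 Ghost opponents for two-player games

Existing decoupled methods freeze the opponent between rounds, which causes an error proportional to $L_c$. We instead let player $u$ play against a simulated opponent, whose error is controlled by $L_v$. The roles of the players can be exchanged.

**Zero-sum games.** Player $u$ can evaluate, with no communication,
$$r(u,v):=f(u,v)-f(0,v)=\int_0^1\langle\nabla_uf(tu,v),u\rangle\,dt.\tag{1}$$
It is missing only $f(0,\cdot)$, which is $L_v$-smooth however strong the coupling is. The ghost opponent replaces this function by a quadratic model. Let $U,V$ be compact convex strategy sets containing $0$, and let $\Pi_V$ be the projection onto $V$.

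> **Algorithm 1** (zero-sum games). Start from $v_0=z_0\in V$. For $k=1,2,\dots$, with $a_k=k/(4L_v)$:
>
> 1. Player $v$ sets $y_k=\frac{k-1}{k+1}v_{k-1}+\frac2{k+1}z_{k-1}$ and **sends** $w_k=y_k+\frac1{2L_v}\nabla_vf(0,y_k)$.
> 2. Player $u$ finds a saddle point $(u_k,v_k)$ of the ghost game $r(u,v)-L_v\|v-w_k\|^2$ on $U\times V$ and **sends** $v_k$.
> 3. Player $v$ sets $g_k=2L_v(w_k-v_k)-\nabla_vf(0,v_k)$ and $z_k=\Pi_V(z_{k-1}-a_kg_k)$.
>
> **Output:** $\bar u_k=\sum_{i\le k}a_iu_i/\sum_{i\le k}a_i$ and $v_k$.

Player $v$ only ever evaluates its gradient against the initial strategy $u=0$.

**General-sum games.** Normalize $\mu=D=1$. Let $u(v)$ be the best response, defined by $F_u(u(v),v)=0$, and put
$$x(v)=(u(v),v),\qquad G(v)=F_v(x(v)),\qquad Z_\lambda(v)=v+G(v)/\lambda .$$
Evaluating $G$ takes two rounds, and inverting $Z_\lambda$ is a proximal step.

Write the Jacobian of $F$ as $\begin{pmatrix}\mathbf A&\mathbf B\\ \mathbf C&\mathbf H\end{pmatrix}$. Player $u$ knows the first block row and pretends that $\mathbf C=-\mathbf B^\top$ and $\mathbf H=0$. To change $Z_\lambda$ by a vector $p$, it starts at $x(v)$ and follows, for unit time,
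$$\mathbf A\dot u+\mathbf B\dot v=0,\qquad-\mathbf B^\top\dot u+\lambda\dot v=\lambda p.\tag{2}$$
We call the final $v$-component $\mathrm{Move}_\lambda(v,p)$. Lemma A.4 gives the precise, discrete version, which does not require $F$ to be differentiable.

> **Algorithm 2** (general-sum games). Let $\lambda_j=25^{2^j}\kappa_v$, and let $J\ge0$ be the least index with $\lambda_J\ge\kappa_v+\kappa_c^2$.
>
> 1. Set $v=0$. For $j=J-1,\dots,0$, repeat four times: $v\leftarrow\mathrm{Move}_{\lambda_j}(v,-Z_{\lambda_j}(v))$.
> 2. Set $\lambda=\lambda_0$, $v_0=v$ and $z_0=0$. For $k=0,1,\dots$:
> $$z_{k+1}=z_k-G(v_k)/\lambda,\qquad v_{k+1}=\mathrm{Move}_\lambda\big(v_k,\;z_{k+1}-Z_\lambda(v_k)\big).$$
>
> **Output:** the average of the last $\lceil\lambda\rceil$ points $x(v_k)$.

**Intuition.** Monotonicity bounds $\mathbf C+\mathbf B^\top$ in terms of the diagonal blocks alone. Any very strong interaction is therefore almost zero-sum, and both participants can see it.

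## 4 Convergence Guarantees

Define the **effective coupling degree**
$$\boxed{\kappa_\star=\begin{cases}\min\{\kappa_c,\sqrt{\kappa_u},\sqrt{\kappa_v}\}&\text{(a) two players, zero-sum,}\\ \min\{\kappa_c,\kappa_u,\kappa_v\}&\text{(b) two players, general-sum,}\\ \kappa_c&\text{(c) }N\ge3\text{ players.}\end{cases}}$$

**Theorem 4.1.** *Fix one of the classes (a)–(c) under Assumptions 2.1–2.3, with $\kappa_\star\ge2$, and fix $0<\epsilon\le10^{-4}$.*

1. *In every dimension there is an efficient $\epsilon$-accurate protocol with $O(\kappa_\star\log\frac1\epsilon)$ rounds. In case (b) it uses $O(\log\log(4\kappa_c))$ additional rounds.*
2. *Let $B=d^{1+o(1)}$ and $d_i=d/N$. For all sufficiently large $d$, every $\epsilon$-accurate protocol has*
$$R\ge\frac{\kappa_\star}{72}\log\frac1\epsilon .$$
*This holds even for quadratic games in which each player knows $F_i$ exactly and has unlimited computation.*

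Taking $\kappa_u=\kappa_v=\kappa_c=L/\mu$ gives the following.

**Corollary 4.2.** *For $\mu$-SCSC games with all block smoothness constants at most $L\ge4\mu$, the round complexity is $\Theta(\sqrt{L/\mu}\log\frac1\epsilon)$.*

The gradient complexity of this class is $\Theta((L/\mu)\log\frac1\epsilon)$ (Zhang et al., 2022). Measured in rounds, minimax problems therefore admit the same square-root acceleration as minimization. The acceleration persists without strong convexity.

**Theorem 4.3.** *Let $f$ be convex-concave with Lipschitz gradient. After $R=2k$ rounds, Algorithm 1 satisfies*
$$f(\bar u_k,v)-f(u,v_k)\le\frac{16L_v\|v-z_0\|^2}{R^2}\qquad\text{for all }(u,v)\in U\times V.$$
*Conversely, let $U,V$ be balls of radii $D_u,D_v$ about $0$, and fix $R\ge1$. For $B=d^{1+o(1)}$ and large $d$, every protocol has worst-case expected duality gap*
$$\Omega\Big(\min\Big\{\frac{L_{uv}D_uD_v}{R},\ \frac{L_uD_u^2}{R^2},\ \frac{L_vD_v^2}{R^2}\Big\}\Big).$$

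The method of Luo et al. (2026) attains the first term, and Algorithm 1 attains the other two.

| Class | Best previous bound | This work |
|---|---|---|
| Convex-concave, gap after $R$ rounds | $1/R$ | $1/R^2$ |
| SCSC | $\kappa_c$ | $\min\{\kappa_c,\sqrt{\kappa_u},\sqrt{\kappa_v}\}$ |
| Two players, general-sum | $\kappa_c$ | $\min\{\kappa_c,\kappa_u,\kappa_v\}$ |
| Three or more players | $\kappa_c$ | $\kappa_c$ is optimal |

*Table 1. The last three rows give the coefficient of $\log\frac1\epsilon$ in the round count. Previous bounds are those of Luo et al. (2026), in the strongly monotone form of Appendix A.3 for the last three rows.*

**Local work.** Our methods use a dimension-dependent number of local calls. This cannot be avoided.

**Theorem 4.4.** *Consider zero-sum games with $\kappa_u=\kappa_v=1$, $\kappa_c\ge2$, $d_u=d_v$ and exact oracles, and fix $\epsilon\le10^{-4}$. If $K=o(d)$, then for large $d$ every $\epsilon$-accurate protocol has $R\ge\frac{\kappa_c}{72}\log\frac1\epsilon$, even with unlimited message size.*

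With polynomial $K$, Theorem 4.1 solves the same games in $O(\log\frac1\epsilon)$ rounds.

## 5 Conclusion

For two players, one well-conditioned player is enough to make a game cheap in communication, even under strong coupling. For three or more players, the coupling degree determines the worst-case number of rounds.

Three limitations remain. The bounds in case (b) differ by the additive $\log\log$ term. We have not optimized the polynomial in the local work, and we make no claim about practical performance. The lower bounds in Theorems 4.1 and 4.3 need dimension at least exponential in $R$.

## A Missing Proofs for Section 4: Upper Bounds

For strongly monotone games we rescale so that $\mu=D=1$. We write "poly" for a polynomial in $M$. To compute a quantity *accurately* means to compute it, with poly work, to any prescribed error $1/\mathrm{poly}$ and with any prescribed failure probability $1/\mathrm{poly}$.

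By averaging samples, player $i$ computes $F_i$ accurately. A vector of norm poly can be sent accurately with $O(d\log M)$ bits. We argue on the event that all estimates succeed. Each player finally projects its output onto the unit ball, so the failure event contributes at most $\epsilon^2/2$ to the mean squared error.

### A.1 Zero-sum games

Let $\tilde F_k$ be the operator of the $k$-th ghost game. It is monotone because $-f(0,v)-L_v\|v-w_k\|^2$ is concave in $v$. Let $\Delta=\operatorname{diam}(U\times V)$. Call a run of Algorithm 1 *$\delta$-inexact* if, for every $k$:

- $x_k=(u_k,v_k)\in U\times V$ satisfies $\langle\tilde F_k(x_k),x_k-x\rangle\le\delta$ for all $x\in U\times V$;
- $z_k\in V$ lies within $a_k\delta/\Delta$ of $\Pi_V(z_{k-1}-a_kg_k)$.

Here $y_k,w_k,g_k$ denote the exact expressions in the algorithm.

**Lemma A.1.** *A $\delta$-inexact run satisfies, for all $(u,v)\in U\times V$,*
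$$f(\bar u_k,v)-f(u,v_k)\le\frac{4L_v\|v-z_0\|^2}{k^2}+2k\delta .$$

*Proof.* By $L_v$-smoothness of $f(0,\cdot)$, we have $\|g_k-2L_v(y_k-v_k)\|\le L_v\|y_k-v_k\|$. Squaring gives
$$\langle g_k,y_k-v_k\rangle\ge\|g_k\|^2/(4L_v).\tag{3}$$

Next, $\tilde F_k(x_k)=F(x_k)-(0,g_k)$. Convexity-concavity gives, for $x=(u,v)\in U\times V$,
$$f(u_k,v)-f(u,v_k)\le\langle F(x_k),x_k-x\rangle\le\langle g_k,v_k-v\rangle+\delta .$$
With $\Phi(v)=-\min_{u\in U}f(u,v)$, this reads
$$\Phi(v_k)+f(u_k,v)\le\langle g_k,v_k-v\rangle+\delta.\tag{4}$$

Let $S_k=\sum_{i\le k}a_i=k(k+1)/(8L_v)$, so that $S_ky_k=S_{k-1}v_{k-1}+a_kz_{k-1}$. Add $a_k$ times (4) at $v$ to $S_{k-1}$ times (4) at $v_{k-1}$, and use $f(u_k,v_{k-1})\ge-\Phi(v_{k-1})$:
$$S_k\Phi(v_k)-S_{k-1}\Phi(v_{k-1})+a_kf(u_k,v)\le S_k\langle g_k,v_k-y_k\rangle+a_k\langle g_k,z_{k-1}-v\rangle+S_k\delta .$$
Since projection is nonexpansive,
$$a_k\langle g_k,z_{k-1}-v\rangle\le\tfrac12\|z_{k-1}-v\|^2-\tfrac12\|z_k-v\|^2+\tfrac12a_k^2\|g_k\|^2+a_k\delta .$$
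We have $a_k^2/2\le S_k/(4L_v)$, so (3) absorbs the term in $\|g_k\|^2$. Summing over iterations,
$$S_k\Phi(v_k)+\sum_{i\le k}a_if(u_i,v)\le\tfrac12\|z_0-v\|^2+2kS_k\delta .$$
Divide by $S_k$, and use convexity in $u$ and $\Phi(v_k)\ge-f(u,v_k)$. ∎

The case $\delta=0$ is the first claim of Theorem 4.3.

**Lemma A.2.** *Suppose that $k$, $1/\delta$, $1/L_v$, $\Delta$, $\sigma$, $\|\nabla f(0)\|$ and the Lipschitz constant of $\nabla f$ are at most poly. Then a $\delta$-inexact run can be implemented efficiently.*

*Proof.* A Riemann sum with $m$ nodes evaluates (1) with error at most $L_u\Delta^2/m$, so player $u$ computes $r$ accurately. The function $r(u,\cdot)$ is $2L_v$-smooth. Hence a forward difference with step $\tau$ gives each coordinate of $\nabla_vr$ with error at most $L_v\tau$, plus $2/\tau$ times the error in $r$. Given an accurate copy of $w_k$, player $u$ thus computes $\tilde F_k$ accurately.

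Put $\nu=\delta/(2\Delta^2)$. The solution of the variational inequality for $\tilde F_k(x)+\nu x$ on $U\times V$ satisfies the first condition with $\delta/2$. Let $\Lambda$ be the Lipschitz constant of this operator. The projected gradient map with stepsize $\nu/\Lambda^2$ contracts by the factor $\sqrt{1-\nu^2/\Lambda^2}=1-1/\mathrm{poly}$, so iterating it computes the solution accurately.

The residual $\max_x\langle\tilde F_k(\cdot),\cdot-x\rangle$ is poly-Lipschitz on $U\times V$. The first condition therefore holds even after $v_k$ is rounded and projected onto $V$. The second holds because player $v$ computes $g_k$ accurately. ∎

For SCSC games, take $U,V$ to be unit balls. Every $\hat x=(\hat u,\hat v)$ satisfies $f(\hat u,v^\star)-f(u^\star,\hat v)\ge\frac12\|\hat x-x^\star\|^2$. With $k=\lceil4\sqrt{\kappa_v}\rceil$, Lemma A.1 gives
$$\|(\bar u_k,v_k)-x^\star\|^2\le\tfrac12\|z_0-v^\star\|^2+4k\delta .$$
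Take $\delta=\epsilon^2/(32k)$, start from $z_0=0$, and restart $O(\log\frac1\epsilon)$ times from the latest $v_k$. This yields an efficient $\epsilon$-accurate protocol with $O(\sqrt{\kappa_v}\log\frac1\epsilon)$ rounds.

### A.2 General-sum games

Strong monotonicity gives
$$\|u-u(v)\|\le\|F_u(u,v)\|,\qquad\langle G(v),v-v^\star\rangle\ge\|x(v)-x^\star\|^2.\tag{5}$$
By Assumption 2.2, $F_u$ is $\kappa_c$-Lipschitz in $v$ and $F_v$ is $\kappa_c$-Lipschitz in $u$. Thus $u(\cdot)$ is $\kappa_c$-Lipschitz and $G$ is $(\kappa_v+\kappa_c^2)$-Lipschitz. Player $u$ computes $u(v)$ accurately by gradient descent, and obtains $G(v)$ accurately in two rounds.

**Lemma A.3.** *If $\begin{pmatrix}\mathbf A&\mathbf B\\ \mathbf C&\mathbf H\end{pmatrix}$ has positive semidefinite symmetric part and $\|\mathbf H\|\le\kappa_v$, then for all $a$,*
$$\|(\mathbf C+\mathbf B^\top)a\|\le2\sqrt{\kappa_v\langle a,\mathbf Aa\rangle}.$$

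*Proof.* For a unit vector $h$ and $t\in\mathbb R$, evaluating the quadratic form at $(a,th)$ gives
$$\langle a,\mathbf Aa\rangle+t\langle h,(\mathbf C+\mathbf B^\top)a\rangle+t^2\kappa_v\ge0.$$
Hence the discriminant of this quadratic in $t$ is nonpositive. ∎

**Lemma A.4** (Ghost move). *Let $\lambda\ge\kappa_v$ and $\theta_\lambda=\sqrt{\kappa_v/\lambda}+\kappa_v/\lambda$. Suppose that $\lambda,\|v\|,\|p\|$ and $1/\eta$ are at most poly. With poly work and no communication, player $u$ computes a point $v^+=\mathrm{Move}_\lambda(v,p)$ such that*
$$\|Z_\lambda(v^+)-Z_\lambda(v)-p\|\le\theta_\lambda\|p\|+\eta .$$

*Proof.* **Smoothing.** Let $F^\tau(x)=\mathbb EF(x+\tau\zeta)$ with $\zeta\sim\mathcal N(0,I)$. This operator inherits the monotonicity and Lipschitz bounds of $F$, and $\|F^\tau-F\|\le\kappa\tau\sqrt d$ everywhere. Its Jacobian equals
$$\tau^{-1}\,\mathbb E\big[(F(x+\tau\zeta)-F(x))\zeta^\top\big]$$
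and is $(\kappa/\tau)$-Lipschitz. The first block row $(\mathbf A,\mathbf B)$ involves only $F_u$, so player $u$ computes it accurately by sampling.

**One direction.** Use this Jacobian in (2). The matrix of that system has symmetric part $\succeq I$. Its solution $s=(\dot u,\dot v)$ therefore satisfies $\|s\|\le\lambda\|p\|$ and can be computed accurately. Taking the inner product of (2) with $s$ gives
$$\langle\dot u,\mathbf A\dot u\rangle+\lambda\|\dot v\|^2=\lambda\langle p,\dot v\rangle .$$
Hence $\|\dot v\|\le\|p\|$ and $\langle\dot u,\mathbf A\dot u\rangle\le\lambda\|p\|^2/4$.

For $\Psi(x)=F^\tau(x)+(0,\lambda v)$, equation (2) gives
$$\Psi'(x)s=\big(0,\ \lambda p+(\mathbf C+\mathbf B^\top)\dot u+\mathbf H\dot v\big).$$
By Lemma A.3, the last two summands have total norm at most $(\sqrt{\kappa_v\lambda}+\kappa_v)\|p\|=\lambda\theta_\lambda\|p\|$.

**Discretization.** Start from $x_0$ within $\eta'$ of $x(v)$. Take $m$ steps $x_{i+1}=x_i+\hat s_i/m$, where $\hat s_i$ is within $\eta'$ of the solution of (2) at $x_i$. Summing Taylor expansions gives
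$$\Psi(x_m)-\Psi(x_0)=(0,\lambda p+e)+e',$$
where
$$\|e\|\le\lambda\theta_\lambda\|p\|,\qquad\|e'\|\le(\kappa+\lambda)\eta'+\frac{\kappa(\lambda\|p\|+\eta')^2}{\tau m}.$$
Let $v^+$ be the $v$-component of $x_m$. Choose $\tau,\eta'$ inverse-polynomially small and then $m$ polynomially large. The first block of the identity makes $\|F_u(x_m)\|$ smaller than any prescribed $1/\mathrm{poly}$. By (5), the same holds for $\|x_m-x(v^+)\|$. The second block, divided by $\lambda$, now gives the claim. ∎

We now analyze Algorithm 2, computing every move and every value of $G$ with error $\eta$.

**Step 1.** We claim that $\|Z_{\lambda_j}(v)\|\le1$ after stage $j$. For $j=J$ and $v=0$, this follows from $\|G(0)\|\le\kappa_v+\kappa_c^2$. Suppose it holds for $j+1$. By (5),
$$\|v-v^\star\|^2+\|G(v)\|^2/\lambda_{j+1}^2\le\|Z_{\lambda_{j+1}}(v)-v^\star\|^2\le4 .$$
Put $\omega=5^{2^j}$, so that $\lambda_{j+1}/\lambda_j=\omega^2$ and $\theta_{\lambda_j}\le1.2/\omega$. Then $\|Z_{\lambda_j}(v)\|\le3+2\omega^2\le3\omega^2$. Four moves reduce this to at most $3\cdot1.2^4/\omega^2+O(\eta)\le1$. This proves the claim, and $J=O(\log\log(4\kappa_c))$.

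**Step 2.** Here $\lambda=25\kappa_v$ and $\theta_\lambda\le1/4$. Define
$$\xi_k=Z_\lambda(v_k)-z_k,\qquad\mathcal E_k=\|z_k-v^\star\|^2+2\|\xi_k\|^2 .$$
Step 1 gives $\mathcal E_0\le3$. Suppose first that $\eta=0$. Then $z_{k+1}=v_k-\xi_k$, and the move is called with $p=v_k-z_k-2\xi_k$. By Lemma A.4,
$$2\|\xi_{k+1}\|^2\le\tfrac18\big(\|v_k-z_k\|+2\|\xi_k\|\big)^2\le\tfrac38\|v_k-z_k\|^2+\tfrac34\|\xi_k\|^2 .$$
For any vectors with $z^+=z-g/\lambda$, we have the identity
$$\|z^+-v^\star\|^2=\|z-v^\star\|^2-\tfrac2\lambda\langle g,v-v^\star\rangle-\|z-v\|^2+\|z^+-v\|^2.\tag{6}$$
Combining these with (5) gives
$$\mathcal E_{k+1}\le\mathcal E_k-\tfrac2\lambda\|x(v_k)-x^\star\|^2-\tfrac58\|z_k-v_k\|^2-\tfrac14\|\xi_k\|^2\le\big(1-\tfrac1\lambda\big)\mathcal E_k.\tag{7}$$
The last step uses $\|z_k-v^\star\|^2\le2\|z_k-v_k\|^2+2\|v_k-v^\star\|^2$ and $\lambda\ge8$.

For $\eta>0$, the bounds on $\|z_{k+1}-v^\star\|$ and $\|\xi_{k+1}\|$ grow by $O(\eta)$. While $\mathcal E_k\le4$, this adds $O(\eta)$ to (7). Take $\eta$ to be a small constant multiple of $\epsilon^2/\lambda$. By induction, $\mathcal E_k\le3e^{-k/\lambda}+\epsilon^2/8$.

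After $O(\lambda\log\frac1\epsilon)$ iterations we have $\mathcal E_k\le\epsilon^2/4$. Sum the first inequality of (7) over the next $\lceil\lambda\rceil$ iterations. By convexity, the average of these points $x(v_k)$ has squared distance at most $\epsilon^2/4$ from $x^\star$. The total number of rounds is $O(\kappa_v\log\frac1\epsilon+J)$.

### A.3 Any number of players

This is a strongly monotone version of the method of Luo et al. (2026), included for completeness. Let $\lambda=2\kappa_c\ge4$ and $z_0=0$. The equation $F_{z_k}(x_k)+\lambda(x_k-z_k)=0$ splits into one strongly convex problem per player. The players solve these, exchange $x_k$, and then exchange $z_{k+1}=z_k-F(x_k)/\lambda$.

Assumption 2.2 gives $\|z_{k+1}-x_k\|\le\frac12\|z_k-x_k\|$. Identity (6) in the joint space then yields
$$\|z_{k+1}-x^\star\|^2\le\|z_k-x^\star\|^2-\tfrac2\lambda\|x_k-x^\star\|^2-\tfrac34\|z_k-x_k\|^2\le\big(1-\tfrac1\lambda\big)\|z_k-x^\star\|^2 .$$
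Each step can be computed accurately, and an error $\eta$ per step adds $O(\lambda\eta)$ to the final distance. So $O(\kappa_c\log\frac1\epsilon)$ rounds suffice.

Choosing the best applicable protocol from A.1–A.3, with the roles of $u$ and $v$ exchanged if necessary, proves Theorem 4.1(1). ∎

## B Missing Proofs for Section 4: Lower Bounds

A *random rotation* is a Haar-distributed element of $SO(n)$, with $n\ge3$. We use the following consequence of the log-Sobolev inequality on $SO(n)$ (Meckes, 2019, Chapter 5). Let $\phi$ be a function of any number of independent random rotations that is $\ell$-Lipschitz in the joint Frobenius norm. Then, for an absolute constant $C_0$,
$$\log\mathbb Ee^{t\phi}\le t\,\mathbb E\phi+C_0t^2\ell^2/n\qquad(t\ge0).\tag{8}$$

### B.1 Following a vector through random rotations

Let $Q_1,\dots,Q_{j+1}$ be independent random rotations. A *blind protocol* consists of $j$ messages and an output. Message $s$ is a function of the earlier messages and of all matrices except $Q_s$. The output is a function of the messages and of all matrices except $Q_{j+1}$.

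**Lemma B.1.** *Fix $j$ and let $B=n^{1+o(1)}$. Uniformly over unit vectors $e$ and over blind protocols with $B$-bit messages and output $\|y\|\le1$,*
$$\mathbb E\langle y,Q_{j+1}\cdots Q_1e\rangle\le o(1)\qquad(n\to\infty).$$

*Proof.* Fix $\gamma>0$ and define
$$\Gamma_j(m)=\sup\frac1{\gamma nm}\log\mathbb E\,\Xi,\qquad\Xi=\exp\big(\gamma n\langle Y,Q_{j+1}\cdots Q_1X\rangle\big).$$
The supremum is over $X\in\mathbb R^{n\times m}$ with orthonormal columns, and over blind protocols with $j$ messages of $mB$ bits and output $\|Y\|_F\le\sqrt m$.

For $j=0$ the output is constant and $\mathbb EQ_1=0$, so (8) gives $\Gamma_0(m)\le C_0\gamma$. We claim that for $j\ge1$ and positive integers $q$ with $qm\le n$,
$$\Gamma_j(m)\le\Gamma_{j-1}(qm)+\frac B{\gamma nq}+\sqrt{\frac{qm}n}+C_0\gamma.\tag{9}$$

Let $\Xi_w$ be the value of $\Xi$ when the first message is forced to equal $w$. Let $Q^1,\dots,Q^q$ be independent copies of $Q_1$. The first message does not depend on $Q_1$, so Jensen's inequality gives
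$$(\mathbb E\,\Xi)^q\le\mathbb E\big(\mathbb E_{Q_1}\Xi\big)^q\le\sum_{w\in\{0,1\}^{mB}}\mathbb E\prod_{a=1}^q\Xi_w(Q^a,Q_2,\dots,Q_{j+1}).\tag{10}$$

Fix $w$ and $Q^1,\dots,Q^q$. Running the $q$ copies side by side is a blind protocol on $Q_2,\dots,Q_{j+1}$, with $j-1$ messages of $qmB$ bits. Its concatenated output $Y'$ satisfies $\|Y'\|_F\le\sqrt{qm}$. The product in (10) equals
$$\exp\big(\gamma n\langle Y',Q_{j+1}\cdots Q_2X'\rangle\big),\qquad X'=[Q^1X,\dots,Q^qX].$$
Let $\phi$ be the Frobenius distance from $X'$ to the set of matrices with orthonormal columns. Replacing $X'$ by a nearest such matrix shows that the expectation over $Q_2,\dots,Q_{j+1}$ is at most
$$\exp\big(\gamma nqm\,\Gamma_{j-1}(qm)+\gamma n\sqrt{qm}\,\phi\big).$$

The function $\phi$ is $1$-Lipschitz in $(Q^1,\dots,Q^q)$. In terms of the singular values $\varsigma_i$ of $X'$,
$$\phi^2=\sum_i(\varsigma_i-1)^2\le\sum_i(\varsigma_i^2-1)^2=\|X'^\top X'-I\|_F^2 .$$
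Columns of $X'$ from the same copy are orthonormal, and columns from different copies are independent uniform unit vectors. Hence $\mathbb E\phi\le qm/\sqrt n$. Apply (8) with $t=\gamma n\sqrt{qm}$, take logarithms in (10), and divide by $\gamma nqm$. This proves (9).

Now iterate (9) with $q=\lfloor n^{1/(j+1)}\rfloor$. By Jensen's inequality,
$$\mathbb E\langle y,Q_{j+1}\cdots Q_1e\rangle\le\Gamma_j(1)\le(j+1)\Big(C_0\gamma+\frac B{\gamma nq}+\sqrt{\frac{q^j}n}\Big).$$
The last two terms vanish as $n\to\infty$, and $\gamma$ is arbitrary. ∎

From now on, $O_1,\dots,O_T$ are independent random rotations, $\pi_0$ is a fixed unit vector, and $\pi_t=O_t\pi_{t-1}$.

**Lemma B.2.** *Consider a game in which at most three of the maps $F_i$ depend on the rotations. Suppose that each of them omits at least one of every three consecutive rotations. Fix $R$ and $T$, and let $B=n^{1+o(1)}$. If one player computes a vector $\|y\|\le1$ after $R$ rounds, then $\mathbb E\langle y,\pi_t\rangle\le o(1)$ for $9R+3\le t\le T$.*

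*Proof.* Fix the protocol's randomness. Messages of the remaining players are then functions of the transcript and can be dropped. List the other $j\le3R$ messages in order.

For $s\le j+1$, choose $t_s\in\{3s-2,3s-1,3s\}$ such that the $s$-th speaker does not see $O_{t_s}$. Here speaker $j+1$ is the player who computes $y$. Put $t_{j+2}=t+1$, and condition on all rotations other than $O_{t_1},\dots,O_{t_{j+1}}$.

The products $Q_s=O_{t_{s+1}-1}\cdots O_{t_s}$ are independent random rotations, and $\pi_t=Q_{j+1}\cdots Q_1\pi_{t_1-1}$. The protocol is blind with respect to them, so Lemma B.1 applies. ∎

### B.2 Proof of Theorem 4.1(2)

Let $c=\kappa_\star$. We use vectors with blocks $0,\dots,T$ in $\mathbb R^n$. Define $\mathbf P$ by $(\mathbf Px)_0=0$ and $(\mathbf Px)_t=O_tx_{t-1}$, so that $\|\mathbf P\|\le1$. Let $b=(\pi_0,0,\dots,0)$ and $\chi=(\rho^t\pi_t)_{t=0}^T$, with $\rho$ specified in each case. All three games have $\mu=1$.

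**Case (a).** Define symmetric matrices $\mathbf P_o,\mathbf P_e$ by
$$\langle u,\mathbf P_ou\rangle=\tfrac12\sum_{t\text{ odd}}\|u_t-O_tu_{t-1}\|^2,\qquad\langle u,\mathbf P_eu\rangle=\tfrac12\sum_{t\ge2\text{ even}}\|u_t-O_tu_{t-1}\|^2 .$$
Both are orthogonal projectors. Put $\mathbf A=I+(c^2-1)\mathbf P_o$, $\mathbf H=c^2I-(c^2-1)\mathbf P_e$ and
$$f(u,v)=\tfrac12\langle u,\mathbf Au\rangle+c\langle u,v\rangle-\tfrac12\langle v,\mathbf Hv\rangle-(c+1)\langle b,u\rangle .$$
Then $L_u=L_v=c^2$ and $L_c=c$. Player $u$ sees only the odd rotations, and player $v$ only the even ones.

Take $\rho=\frac{c-1}{c+1}$ and $\bar x=(\chi,c\mathbf H^{-1}\chi)$. Since $c^2\mathbf H^{-1}=I+(c^2-1)\mathbf P_e$, we get $\nabla_vf(\bar x)=0$ and
$$\nabla_uf(\bar x)=\big[2I+(c^2-1)(\mathbf P_o+\mathbf P_e)\big]\chi-(c+1)b .$$
Block $0$ vanishes because $(c^2-1)(1-\rho)=2(c-1)$. Blocks $1,\dots,T-1$ vanish because $(c^2-1)(1-\rho)^2=4\rho$. Block $T$ has norm $(c-1)\rho^T$. Finally, $\|\mathbf P_e\chi\|\le(1-\rho)\|\chi\|/\sqrt2$ gives $\|c\mathbf H^{-1}\chi\|\le\sqrt2\|\chi\|$.

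**Case (b).** Give the even blocks to player $u$ and the odd blocks to player $v$, and let
$$F(x)=cx-(c-1)\mathbf Px-cb .$$
Then $L_u=L_v=c$ and $L_c\le c$, and only the owner of block $t$ sees $O_t$. For $\rho=1-1/c$, the point $\bar x=\chi$ is the equilibrium.

**Case (c).** Give block $t$ to player $1+(t\bmod3)$. Let $\rho=c/(1+\sqrt{1+c^2})$ and
$$F(x)=x+\tfrac c2(\mathbf P^\top-\mathbf P)x-(1+\tfrac{c\rho}2)b.\tag{11}$$
Then every $L_i=1$ and $L_c\le c$, and only the owners of blocks $t-1$ and $t$ see $O_t$. Take $\bar x=\chi$. Since $2\rho=c(1-\rho^2)$, all blocks of $F(\bar x)$ vanish except the last, which has norm $c\rho^{T+1}/2$.

In cases (b) and (c), each $F_i$ is a multiple of $x^i$ plus an affine function of the other strategies. It is therefore the partial gradient of a quadratic cost. On all unused coordinates, including those of any further players, let $F$ be the identity.

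**Conclusion of the proof.** In every case, $\bar x$ contains $\chi$ as a subvector, and
$$\rho\ge\tfrac{c-1}{c+1},\qquad\|\bar x\|^2\le\frac3{1-\rho^2},\qquad\|x^\star-\bar x\|\le\|F(\bar x)\|\le c\rho^T .$$
For large $T$ we may take $D=2/\sqrt{1-\rho^2}$. Other values of $D$ and $\mu$ follow by scaling. With $T$ fixed and $n=\lfloor d/(N(T+1))\rfloor$, we have $B=n^{1+o(1)}$.

Let $\hat x_t$ be the output block corresponding to $\chi_t$, and let $y$ be the projection of $\rho^{-t}\hat x_t$ onto the unit ball. Then
$$\|\hat x_t-\chi_t\|\ge\rho^t\|y-\pi_t\|\ge\rho^t(1-\langle y,\pi_t\rangle).$$
Lemma B.2 and Jensen's inequality give $\mathbb E\|\hat x-\bar x\|^2\ge(1-o(1))\sum_{t=9R+3}^T\rho^{2t}$. As $T\to\infty$, the sum tends to $\rho^{2(9R+3)}D^2/4$. Taking first $T$ and then $d$ large,
$$\mathbb E\|\hat x-x^\star\|^2\ge\rho^{2(9R+3)}D^2/9.\tag{12}$$
Some fixed choice of the rotations also satisfies (12).

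Since $\rho\ge1/3$, an $\epsilon$-accurate protocol must have $\rho^{9R}\le81\epsilon\le\sqrt\epsilon$. As $\log\frac1\rho\le\frac2{c-1}\le\frac4c$, this rules out every $R<\frac c{72}\log\frac1\epsilon$. ∎

### B.3 Proof of the lower bound in Theorem 4.3

Rescale so that $D_u=D_v=1$. Take the game of case (a) with $c=R+1$, and scale its linear term so that $D=1$. Multiply $f$ by $\mu=\min\{L_{uv}/c,\,L_u/c^2,\,L_v/c^2\}$.

Since $x^\star\in U\times V$, the duality gap is at least $\frac\mu2\|\hat x-x^\star\|^2$. By (12) and $\rho^{2(9R+3)}\ge e^{-72}$, its expectation is $\Omega(\mu)$. ∎

### B.4 Proof of Theorem 4.4

Use (11) with $c=\kappa_c$, giving the even blocks to player $u$ and the odd blocks to player $v$. This game is zero-sum with $\kappa_u=\kappa_v=1$.

A call by player $u$ can be simulated by one *forward* query $a\mapsto O_ta$ for each even $t$ and one *backward* query $a\mapsto O_t^\top a$ for each odd $t$. For player $v$ the parities are exchanged.

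Fix the protocol's randomness and make all answers public. Order the local computations as $S=2R+2$ phases, with player $u$ acting in the odd phases. In phase $s$, the matrix $O_s$ receives only backward queries. Each matrix receives at most $k=S\max\{K,1\}=o(n)$ queries in total. Put $\beta=\sqrt{k/(n-k)}$.

At any time, let $I_t$ be the subspace on which $O_t$ has been revealed. By invariance of Haar measure, the rotations are conditionally independent given the history, and each is uniform among the rotations consistent with its answers. This exposure argument is standard; see, for example, Dereziński et al. (2026) and Shamir (2026). Define
$$\alpha_t^2=\mathbb E\|\Pi_{I_t}\pi_{t-1}\|^2=\mathbb E\|\Pi_{O_tI_t}\pi_t\|^2 .$$
We use two facts.

1. Given the history and $O_1,\dots,O_{t-1}$, the component of $\pi_t$ in $(O_tI_t)^\perp$ is uniform on a sphere of radius at most $1$. So every history-determined subspace $W$ of dimension at most $k$ satisfies $(\mathbb E\|\Pi_W\pi_t\|^2)^{1/2}\le\alpha_t+\beta$. In particular, $\alpha_{t+1}\le\alpha_t+\beta$.
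2. A backward query to $O_t$ adds at most one direction to $I_t$. That direction is uniform in $I_t^\perp$ and conditionally independent of $\pi_{t-1}$. So phase $s$ increases $\alpha_s^2$ by at most $\beta^2$.

Initially $\alpha_1=0$. By induction, $\alpha_s\le2s\beta$ at the end of phase $s$. After the last phase, the first fact gives $\alpha_t\le2t\beta$ for all $S\le t\le T$. Applying it once more with $W=\operatorname{span}\{y\}$ shows that every output $\|y\|\le1$ satisfies
$$\mathbb E\langle y,\pi_t\rangle\le(2t+1)\beta=o(1).$$
Since $S\le9R+3$, this is the conclusion of Lemma B.2. The last part of Appendix B.2 now applies unchanged. ∎
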